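# Student's t Has Guaranteed Coverage on the Short Side of a Skewed Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Student's $t$ bound on a mean is exact for Gaussian data. For other data it rests on a central limit theorem whose accuracy depends on the unknown distribution. We show that on one side this dependence disappears. Call a distribution *right-skewed* if it is the law of a convex nondecreasing function of a Gaussian variable. Log-normal, gamma and Pareto distributions qualify, as does every convex function of a Gaussian vector. We prove that there is an absolute constant $n_0$ such that the usual Student lower bound has at least its nominal coverage for every right-skewed distribution with a finite mean, every $n\ge n_0$, and every confidence level of at least 85%. Above an absolute confidence level, the same holds for every $n\ge2$. There is no error term and no assumption on the support or the variance. The two constants are not explicit, so we also give an explicit bound, asymptotically equal to Student's, that is valid on this family at every sample size and level.

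## 1 Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from an unknown distribution $F$ with mean $\mu$. Student's lower confidence bound (LCB) is
$$b^{\alpha,\mathrm{Student}}(\mathbf X)=\bar X_n-t\,\hat\sigma/\sqrt n,\qquad t=t_{1-\alpha,n-1}.$$
We ask when it has *guaranteed coverage*, meaning that $\mathbb P(b^{\alpha,\mathrm{Student}}\le\mu)\ge1-\alpha$ for every $F$ in a given family. Statements about upper bounds follow by changing signs.

Phan, Thomas and Learned-Miller (2021) motivate their distribution-free bounds by the absence of such a guarantee. They use a log-normal example to argue that a fixed threshold, such as $n>30$, cannot make Student's method safe. Their simulations also show an asymmetry: the Student upper bound fails for a right-skewed distribution, and they report no failure for its mirror image.

We prove that on one side a universal threshold does exist, and that it covers all log-normal distributions at once. Let $\mathcal S$ be the family of right-skewed distributions with a finite mean (Definition 2.1).

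> **Main result (Theorem 2.8).** There are absolute constants $n_0$ and $\alpha_0>0$ such that
> $$\inf_{F\in\mathcal S}\ \mathbb P_F\big(b^{\alpha,\mathrm{Student}}\le\mu\big)=1-\alpha$$
> whenever $n\ge n_0$ and $\alpha\le0.15$, and whenever $n\ge2$ and $\alpha\le\alpha_0$.

So the Gaussian is exactly the least favorable member of a nonparametric family that includes distributions of infinite variance.

### 1.1 Bounds with guaranteed coverage

Some assumption is unavoidable (Bahadur and Savage, 1956).

**Known support.** Anderson (1969) and Phan et al. (2021) assume a known endpoint of the support. So does Gaffke (2005), whose bound was proved valid by Vlassis and Thomas (2026) and asymptotically efficient by Ming et al. (2026). We use the following form of the validity theorem.

**Theorem 1.1 (Vlassis and Thomas, 2026).** *Let $X_1,\dots,X_n$ be independent, with $X_i\ge-b$ and $\mathbb EX_i\le0$, where $b>0$. Let $K_b(\mathbf x)=\mathbb P(\sum_{i=1}^nx_iE_i\le bE_0)$, where the $E_i$ are independent unit exponentials. Then $\mathbb P(K_b(\mathbf X)\le\alpha)\le\alpha$ for every $\alpha\in[0,1]$.*

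**Known moments.** Derumigny et al. (2025) assume a kurtosis bound, and Ramdas and Martinez-Taboada (2026) assume a bound on a moment of order above two. Both construct new intervals that agree with Student's to first order. Our result concerns Student's own bound.

### 1.2 What is known about Student's bound

**Symmetric distributions.** Efron (1969), Benjamini (1983) and Bakirov and Székely (2006) study when the $t$ test is conservative under symmetry. The last paper proves exact validity at small levels for Gaussian scale mixtures.

**Skewed distributions.** For a fixed smooth $F$ with standardized third moment $\mu_3$, the error rate of the LCB is $\alpha-\mu_3(2t^2+1)\phi(t)/(6\sqrt n)+o(n^{-1/2})$ (Hall, 1987). Hall and Wang (2004) find the leading term without a third moment. Van Zwet (1964) introduced the skewness order that we use and applied it to large-sample comparisons of Student's test. These expansions predict the direction of our inequality, but they are not uniform in $F$ or $\alpha$. For heavy tails the $t$ statistic is not even asymptotically normal (Logan et al., 1973). At $\alpha=1/2$, the inequality is Kwapień's (1994) theorem that a convex function of a Gaussian vector has median at most its mean. We know of no earlier proof of exact validity at conventional levels over such a family.

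### 1.3 What remains conjectured

We conjecture that the main result holds for all $n\ge2$ and $\alpha\le0.15$. Our proof uses compactness and gives no numerical value for $n_0$ or $\alpha_0$. It leaves open the cases where $n<n_0$ and $t<n-1$. Section 3.2 gives a different bound that covers them.

## 2 A Family of Skewed Distributions

Let $Z$ be standard normal, with density $\phi$, CDF $\Phi$ and tail $\bar\Phi$.

**Definition 2.1.** $\mathcal S$ is the set of laws of $g(Z)$, where $g:\mathbb R\to\mathbb R$ is convex, nondecreasing and nonconstant, and $\mathbb E|g(Z)|<\infty$.

The family contains the Gaussian, log-normal and exponential distributions. It therefore contains Pareto distributions of index above one and Weibull distributions of shape at most one. It contains all gamma distributions (van Zwet, 1964). By Ehrhard's (1983) inequality, it also contains the law of every nonconstant integrable convex function of a Gaussian vector. Examples are sums of correlated log-normals, maxima of correlated Gaussians, and likelihood ratios between Gaussians with a common covariance.

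**The failure region.** From now on $\mu=0$. For a sample $\mathbf x$ put
$$A=\sum x_i,\qquad Q=\sum x_i^2,\qquad \Theta=A/\sqrt Q,\qquad W=A-k\sqrt Q,$$
where $k=t\sqrt{n/(n-1+t^2)}$. The LCB can fail only on the convex cone $\mathcal C=\{W\ge0\}$. Write $p(G)=G^n(\mathcal C)$, so that $p(G)=\alpha$ for every centered Gaussian $G$. Set
$$\theta=k^2/n,\qquad\lambda=1/(1-\theta).$$
For Gaussian data, $\Theta$ is independent of $Q$ and has density proportional to $(1-w^2/n)^{(n-3)/2}$. Integrating $w$ times this density gives, for $k\ge1$,
$$\alpha\asymp\lambda^{-(n-1)/2}/k.\tag1$$
If $\mathbf x\in\mathcal C$ and $j\le k^2$ coordinates are deleted, Cauchy–Schwarz shows that the remaining sums satisfy
$$A'\ge\sqrt{k^2-j}\,\sqrt{Q'}.\tag2$$

**Interpolation.** Given a scale $s$, let $N=\mathcal N(0,s^2)$ and
$$\Delta=F-N,\qquad F_\gamma=N+\gamma\Delta\ \ (0\le\gamma\le1),\qquad \delta=\mathbb E|g(Z)/s-Z|.$$
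Let $H_\gamma(x)$ be the probability of $\mathcal C$ when one coordinate equals $x$ and the others are drawn from $F_\gamma$. Then
$$\tfrac{d}{d\gamma}\,p(F_\gamma)=n\int H_\gamma\,d\Delta.\tag3$$

**An exponential weight.** Let $y(x)=x-x^2/2$ and
$$J(x)=\sqrt\lambda\,\exp\{\tfrac12-\tfrac\lambda2(1-x)^2\},\qquad m_G(\beta)=\int J(\beta x)\,dG(x).$$
Direct calculation gives
$$\prod_{i=1}^nJ(\beta x_i)=\lambda^{n/2}\exp\{\lambda\beta W-\tfrac\lambda2(\beta\sqrt Q-k)^2\},\tag4$$
$$\mathbb EJ(bZ)=\sqrt r\,e^{(1-r)/2},\qquad r=\lambda/(1+\lambda b^2).\tag5$$
The right side of (5) is at most one, with equality only when $b^2=\theta$.

### 2.1 Guaranteed Coverage

#### 2.1.1 Preview of proof

Phan et al. couple a sample with uniform variables through the quantile function. The same coupling, with Gaussian variables, settles the case $t\ge n-1$. For the other cases we suppose that there are counterexamples with $n\to\infty$ and study their limits.

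If the limit has jumps, skewness forces them to be positive. Theorem 1.1 or a Chernoff bound then shows that the error rate is strictly below $\alpha$.

If the limit is Gaussian, the error rate is close to $\alpha$, and we need the sign of the difference. The tail functions of $F$ and $N$ cross at most twice. After subtracting suitable terms, $H_\gamma'$ has the opposite pattern of signs, so (3) is negative. This is a crossing argument in the style of Karlin and Novikoff (1963).

#### 2.1.2 Main Result

Below, $c$ and $C$ are positive constants that do not depend on $n$, and $g'$ is the right derivative. The longer proofs are in the supplementary material.

**Lemma 2.2.** *Let $X=g(Z)$ have law $F\in\mathcal S$ and mean zero, and let $a=|g(0)|+g'(0)$.*

*(a) $g$ has a unique zero $z_0$, and $z_0\ge0$. There is no atom at $0$. On $(0,\infty)$, $F$ has a nonincreasing density $f$, with $f(g(z))=\phi(z)/g'(z)$ and $f\le C/\mathbb E|X|$.*

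*(b) $g(z)\ge-a(1+|z|)$ for all $z$, and $\mathbb P(|X|\ge a/4)\ge\bar\Phi(1)$.*

*Proof.* Jensen's inequality gives $g(0)\le0$. Since $g$ takes both signs, it is strictly increasing near $z_0$ and to its right. This gives the formula for $f$ and its monotonicity. The tangent at $z_0$ gives $\mathbb E|X|=2\mathbb EX_-\le2g'(z_0)(1+z_0)$, which bounds $f(0+)=\phi(z_0)/g'(z_0)$. The tangent at $0$ gives the first claim of (b). For the second, either $g(0)\le-a/4$ or $g(1)\ge a/2$. ∎

**Lemma 2.3.** *If $k^2\ge n-1$, or equivalently $t\ge n-1$, then $p(F)\le\alpha$ for every centered $F\in\mathcal S$.*

*Proof.* Let $x_i=g(z_i)$, and suppose $\mathbf x\in\mathcal C$ has no zero coordinate. Then every $x_i$ is positive, since otherwise $A<\sqrt{(n-1)Q}$. Hence every $z_i$ is positive. Because $g(0)\le0$, the ratio $g(z)/z$ is nondecreasing on $(0,\infty)$. Rescale $\mathbf x$ so that $\sum x_i=\sum z_i$. As $z_i$ increases, $x_i-z_i$ changes sign at most once, from negative to positive, while $x_i+z_i$ increases. So $\sum x_i^2\ge\sum z_i^2$, and $\mathbf z\in\mathcal C$. ∎

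The next lemma sharpens, on $\mathcal S$, an exponential inequality of the kind used by Bercu and Touati (2008).

**Lemma 2.4.** *Let $\lambda>1$, and let $g$ be convex and nondecreasing with $\mathbb Eg(Z)\le0$. Then $\mathbb EJ(g(Z))\le1$, with equality only for $g(z)=\sqrt\theta\,z$.*

*Proof.* Let $g_0=g-\mathbb Eg(Z)$. Maximize $\mathbb EJ(Y)$ over $Y=a\,g_0(Z)+bZ-d$ with $a,b,d\ge0$, fixing $a=0$ if $g_0$ is linear. No such $Y$ with $a+b+d=1$ has an atom at zero. So the objective vanishes at infinity, and a maximizer exists.

At a maximizer, rescaling $Y$ gives $\mathbb E[YJ'(Y)]=0$. Therefore
$$\mathbb EJ'(Y)=\mathbb E[(1-Y)J'(Y)]=\lambda\,\mathbb E[(1-Y)^2J(Y)]>0,$$
which forces $d=0$.

Suppose $a>0$. The function $r=J'-\mathbb EJ'(Y)$ is positive on an interval $(x_1,x_2)$ and negative outside its closure, and $\mathbb Er(Y)=\mathbb E[Yr(Y)]=0$. Now $r(x)(x-x_2)\le0$ for $x\ge x_1$, and $Y$ is unbounded above. Hence $\mathbb P(Y<x_1)>0$, so $Y$ passes through both $x_1$ and $x_2$ as $Z$ increases. Let $l(Z)$ be the chord through these two points. Its slope is positive. By convexity $r(Y)(Y-l(Z))\le0$, and this product is not almost surely zero. Thus $\mathbb E[ZJ'(Y)]>0$, and increasing $b$ increases the objective, a contradiction. So $a=0$, and (5) finishes the proof. ∎

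A *counterexample sequence* consists of sample sizes $n\to\infty$, levels $\alpha\le0.15$ and centered laws $F\in\mathcal S$ with $p(F)>\alpha$. By Lemma 2.3 it has $k^2<n-1$, so $\lambda<n$. We pass to subsequences freely, and constants may depend on the sequence. We may assume $\theta\to\theta_\infty\in[0,1]$ and $k\to\kappa$. Since $0.15<\bar\Phi(1)$, we have $\kappa\in(1,\infty]$.

When $\theta\to0$, let $\rho(x)=x^2$ for $|x|\le1$ and $\rho(x)=2|x|-1$ otherwise. Scale $F$ so that $\mathbb E\rho(X)=\theta$. Lemma 2.2(b) then gives
$$g(z)\ge-C\sqrt\theta\,(1+|z|).\tag6$$
So we may assume that the probability measures $\rho\,dF/\theta$ converge weakly on $[-\infty,\infty]$ to a measure $\Pi$ carried by $[0,\infty]$.

**Proposition 2.5.** *No counterexample sequence has $\theta\to0$ and $\Pi\{0\}<1$.*

**Proposition 2.6.** *No counterexample sequence has $\theta\to0$ and $\Pi\{0\}=1$.*

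**Proposition 2.7.** *No counterexample sequence has $\theta_\infty>0$.*

**Theorem 2.8.** *There are absolute constants $n_0$ and $\alpha_0>0$ such that, for every $F\in\mathcal S$,*
$$\mathbb P_F\big(b^{\alpha,\mathrm{Student}}(\mathbf X)>\mu\big)\le\alpha$$
*if $n\ge n_0$ and $\alpha\le0.15$, or if $n\ge2$ and $\alpha\le\alpha_0$. Gaussian distributions give equality.*

*Proof.* If there were no such $n_0$, there would be a counterexample sequence, and Propositions 2.5–2.7 exclude this. Choose $\alpha_0\le0.15$ so small that $t_{1-\alpha_0,n-1}\ge n-1$ for all $2\le n<n_0$, and apply Lemma 2.3. ∎

## 3 Relationships with Existing Bounds

### 3.1 Special Case: The Log-Normal Distribution

Let $X=e^{\sigma Z}$. Theorem 2.8 covers the Student lower bound for all $\sigma$ with one threshold. For the upper bound there is no threshold. At fixed $n$, $\max_iX_i/\mu\to0$ in probability as $\sigma\to\infty$, so the coverage of the upper bound tends to zero. The log-normal warning of Phan et al. thus applies to exactly one of the two sides.

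### 3.2 Comparison with Gaffke: A Bound for Every Sample Size

On $\mathcal S$, Gaffke's known endpoint can be replaced by a reflection of the sample. With order statistics $x_{(i)}$ and sums over $1\le i\le n$, put
$$M=\min\left\{\frac{\sum E_ix_i+E_0x_{(1)}}{\sum E_i+E_0},\ \frac{\sum E_ix_i-E_0x_{(n)}}{\sum E_i-E_0}\right\},$$
and put $M=-\infty$ if $E_0\ge\sum E_i$. Let $b^{\alpha}(\mathbf x)$ be the $\alpha$-quantile of $M$. It is finite when $\alpha>2^{-n}$.

**Theorem 3.1.** *For all $n\ge1$, $\alpha\in(0,1)$ and $F\in\mathcal S$, we have $\mathbb P(b^\alpha(\mathbf X)>\mu)\le\alpha$. If $F$ has finite variance, then $\sqrt n\,(b^\alpha-b^{\alpha,\mathrm{Student}})\to0$ almost surely for fixed $\alpha$.*

*Proof.* Take $\mu=0$. We first show that, for $u>0$,
$$\zeta(u)=\mathbb E[X;X>u]-\mathbb E[-X;X<-u]\ge0.$$
Let $z_+=g^{-1}(u)$ and $z_-=\sup\{z:g(z)<-u\}\in[-\infty,\infty)$. The sum $z_++z_-$ is concave in $u$ and nonnegative at $u=0$. While it stays nonnegative, $|z_-|\le z_+$, so the density of $F$ is at least as large at $-u$ as at $u$. On this range $\zeta$ is nondecreasing from $\zeta(0)=0$. Beyond it, $\mathbb P(X>u)\ge\mathbb P(X<-u)$, and again $\zeta\ge0$.

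So the measures $x_+\,dF$ and $x_-\,dF$, which have equal mass, can be coupled on pairs $(h,-l)$ with $h\ge l>0$. Weighting this coupling by $1/h+1/l$ writes $F$ as a mixture of mean-zero laws on $\{-l,h\}$ (see Pinelis, 2009). Condition on the $n$ pairs and apply Theorem 1.1 with $b=\max l_i$. Since $b\le\max|X_i|$,
$$K_b(\mathbf X)\le\mathbb P\big(\textstyle\sum X_iE_i\le E_0\max|X_i|\ \big|\ \mathbf X\big)=\mathbb P(M\le0\mid\mathbf X).$$
The right side is below $\alpha$ whenever $b^\alpha(\mathbf X)>0$. This proves coverage.

With finite variance, $\max|X_i-\bar X_n|=o(\sqrt n)$ almost surely. Lindeberg's theorem then shows that, given the data, $\sqrt n(M-\bar X_n)$ converges in law to $\mathcal N(0,\operatorname{Var}X)$. ∎

# Supplementary Material

- Section A treats distributions very close to the Gaussian.
- Sections B, C and D prove Propositions 2.5, 2.6 and 2.7.

Along a counterexample sequence $F$ is not Gaussian, so $\delta>0$. Unless stated otherwise, $A'$ and $Q'$ are the sums over $n-1$ observations.

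## A Distributions Close to the Gaussian

**Lemma A.1.** *Let $s=1$, and let $\delta$ be sufficiently small.*

*(a) Wherever $\delta(1+|x|)^2\le c\,\phi(x)$, $F$ has a density $f$ with $|f(x)-\phi(x)|\le C\delta(1+|x|)^2$.*

*(b) $|\Delta|([-r,r])\le C\delta(1+r)^3$ for every $r$, and $\|\Delta\|_{TV}\le C\delta\log^{3/2}(1/\delta)$.*

*(c) If $\delta\le n^{-6}$ and $1\le k^2<n-1$, then $p(F)=\alpha+n\int H_0\,d\Delta+o(\alpha\delta/n)$.*

*Proof.* Put $h(z)=g(z)-z$. At the center of an interval, a convex function and its derivative are controlled by its $L^1$ norm on the interval. Intervals of length $1/(1+|z|)$ give
$$|h(z)|\le C\delta(1+|z|)/\phi(z),\qquad|h'(z)|\le C\delta(1+|z|)^2/\phi(z).\tag7$$
Substituting in $f(z+h(z))=\phi(z)/(1+h'(z))$ proves (a).

Let $[-R,R]$ be the range in (a), so that $R\asymp\log^{1/2}(1/\delta)$. The mass of $|\Delta|$ outside it is at most $4\bar\Phi(R)+|\Delta|([-R,R])\le C\delta R^3$. This gives (b).

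For (c), expand $(N+\Delta)^n$. For $m$ Gaussian observations, the standard bound on a spherical cap is $\mathbb P(\Theta\ge w)\le(1-w^2/m)^{(m-1)/2}$. With (1) and (2), it shows that when $j$ coordinates are fixed and the rest are Gaussian, $\mathcal C$ has probability at most
$$\lambda^{-(n-1)/2}(e\lambda)^{j/2}\le Ck\alpha\,(e\lambda)^{j/2}.$$
For $j>k^2$ the left side is at least one, so the bound still holds. The terms with $j\ge2$ therefore total at most $Ck\alpha\,n^2\lambda\|\Delta\|_{TV}^2=o(\alpha\delta/n)$. ∎

## B Proof of Proposition 2.5

### B.1 Weighted sums of exponentials

We differentiate with respect to the weights, as in Bock et al. (1987).

**Lemma B.1.** *Let $Y=\sigma Z+\sum_{i\ge1}x_i(E_i-1)$, where $x_1\ge x_2\ge\dots\ge0$ and $\sigma^2+\sum x_i^2=1$. If $x_1>0$ and $\kappa>1$, then $\mathbb P(Y\le-\kappa)<\bar\Phi(\kappa)$.*

*Proof.* For $0<x<x_1$, form $Y_x$ by replacing each $x_i$ with $\min(x_i,x)$ and raising $\sigma$ to keep the variance one. This is a continuous path from $Z$ to $Y$. Let $q$ and $q_a$ be the densities of $Y_x+xE'$ and $Y_x+xE'+aE''$, where $E'$ and $E''$ are further independent exponentials. Differentiating the characteristic function gives, for $x\notin\{x_i\}$,
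$$\partial_x\mathbb P(Y_x\le v)=-\#\{i:x_i>x\}\;x^2q''(v).$$
It suffices to show that $q''>0$ on $(-\infty,-1)$.

Let $\langle\cdot\rangle$ be the average over $a$ that puts weight $\min(x_i,x)^2$ at $a=\min(x_i,x)$ and the remaining weight at $a=0$. Characteristic functions also give
$$q=q_a+aq_a',\qquad v\,q(v)=x\,q_x(v)-\langle q_a'(v)\rangle.$$
Suppose that $q''\ge0$ on $(-\infty,-u]$ and $q''(-u)=0$, where $u>1$. Evaluate all functions at $-u$, and put $c_a=-q_a'''$. Then $q_a''=ac_a$, and $c_a\ge0$ for all $a\ge0$. The second identity and its first two derivatives become
$$uq=q'-\langle a^2c_a\rangle-xq_x,\qquad uq'=q_x+\langle ac_a\rangle,\qquad B:=q'+q_x'=\langle c_a\rangle.$$
Here $q'>0$ and $B>0$, by convexity to the left of $-u$. Let $\bar a=\langle ac_a\rangle/B\in[0,x]$, so that $\langle a^2c_a\rangle\ge\bar a^2B$. Since $u>1$, the first two equations give
$$(1+x)q_x+xq_x'+\bar a^2B<q',\qquad q_x>q'-\bar aB.$$
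Eliminating $q_x$ yields $(x-\bar a)(1-\bar a)B<0$. This is impossible because $\bar a\le x\le1$.

If finitely many $x_i$ are nonzero, then $q''>0$ near $-\infty$. We have just excluded a first zero in $(-\infty,-1)$, so $q''>0$ there. In general, approximation by finite sums gives $q''\ge0$ on that interval, and the same argument excludes zeros. ∎

### B.2 The case $\kappa<\infty$

Let $\sigma^2=\Pi\{0\}$, $d=\Pi\{\infty\}/2$, and $\nu=\Pi/\rho$ on $(0,\infty)$. Take a Poisson process with intensity $\kappa^2\nu$. By the classical limit theorem for triangular arrays, $(A,Q,\max_i(X_i)_+)$ converges in law to $(A_\infty,Q_\infty,M_\infty)$, where:

- $A_\infty$ is $\kappa\sigma Z-\kappa^2d$ plus the centered sum of the points;
- $Q_\infty$ is $\kappa^2\sigma^2$ plus the sum of their squares;
- $M_\infty$ is the largest point, or zero if there is none.

Also $\alpha\to\bar\Phi(\kappa)$. On $\{Q_\infty=0\}$ we have $A_\infty<0$, so on $\mathcal C$ the variable $Q$ is bounded away from zero in probability.

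If $\nu=0$, then $d>0$ and $\limsup p(F)\le\mathbb P(\sigma Z\ge\kappa(\sigma+d))<\bar\Phi(\kappa)$, a contradiction. Assume now that $\nu\ne0$.

Consider unit vectors $\mathbf w$ of any finite length with $\min w_i\ge-\eta$ and $\sum w_i\ge\kappa-\eta$. As $\eta\to0$, every limit law of $\sum w_i(E_i-1)$ has the form in Lemma B.1, with $x_1=\lim\max w_i$. This has two consequences.

1. Given $\varepsilon>0$, we have $\mathbb P(\sum w_iE_i\le0)\le\bar\Phi(\kappa)+\varepsilon$ for all sufficiently small $\eta$.
2. Given $m_0>0$, there is $\eta_0>0$ such that this probability is at most $\bar\Phi(\kappa)$ when $\eta\le\eta_0$ and $\max w_i\ge m_0$.

Truncate each $X_i$ below at $-n^{-1/4}$ and recenter. By (6), this changes the three statistics by $o_P(1)$. The new variables are at least $-b$, where $b\to0$. Apply Theorem 1.1 at level $\bar\Phi(\kappa)+\varepsilon$, taking $\mathbf w$ proportional to $(-b,X_1,\dots,X_n)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives
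$$\limsup p(F)+\mathbb P\Big(Q_\infty>0,\ M_\infty>m_0\sqrt{Q_\infty},\ \kappa-\eta_0<\frac{A_\infty}{\sqrt{Q_\infty}}<\kappa\Big)\le\bar\Phi(\kappa).\tag8$$

It remains to show that the second term is positive for some $m_0$. By Lemma 2.2(a), $\nu$ has a nonincreasing density, so its support contains an interval $(0,x_0)$. Adding a point of intensity $\nu$ to the process is an absolutely continuous change of its law. Hence the support of the limit triple is closed under
$$(a,q,m)\mapsto(a+x,\ q+x^2,\ \max(m,x)),\qquad0<x<x_0.$$
Since $A_\infty$ is nonconstant with $\mathbb EA_\infty\le0$, the support has a point with $a<0$. Adding one small jump, we may also assume $q,m>0$. Adding $j$ jumps of size $u/j$ and letting $j\to\infty$ shows that $(a+u,q,m)$ is in the support for every $u>0$. Choose $m_0<m/\sqrt q$, and then choose $u$ to land in the open set in (8). Thus $\limsup p(F)<\bar\Phi(\kappa)$, a contradiction.

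### B.3 The case $\kappa=\infty$

By (1), $\alpha=\exp\{-(\frac12+o(1))k^2\}$. The next lemma, with $I=[0,\infty]$, completes the proof of Proposition 2.5. It covers the cone with balls, as in Shao (1997). It uses only that the laws are centered and that $\rho\,dF/\theta\to\Pi$, and it also holds with $n-1$ observations.

**Lemma B.2.** *Suppose $\theta\to0$ and $k\to\infty$. Let $I\subseteq[0,\infty]$ be closed, and assume $1\notin I$ if $\Pi\{0\}=1$. Then, for large $n$,*
$$\mathbb P\big(A\ge(k-1)\sqrt Q-1,\ \sqrt Q/k\in I\big)\le e^{-(1/2+c)k^2}.$$

*Proof.* For $\beta,r>0$,
$$\theta^{-1}\log\mathbb Ee^{ry(\beta X)}\to\Lambda(\beta,r)=\int\frac{e^{ry(\beta x)}-1-r\beta x}{\rho(x)}\,d\Pi(x),$$
where the integrand is extended continuously to $0$ and $\infty$. By compactness, it is enough to treat a neighborhood of each $q\in I$.

*Case $0<q<\infty$.* Take $\beta=1/q$. The event implies $\sum y(\beta X_i)\ge(\frac12-\varepsilon)k^2$, where $\varepsilon$ shrinks with the neighborhood. By Chernoff's bound, we need $\Lambda(\beta,r)-r/2<-\frac12$ for some $r$. If $\Pi\{0\}<1$, take $r=1$, since the integrand is then zero at $0$ and negative on $(0,\infty]$. If $\Pi\{0\}=1$, the minimum over $r$ is $-(1+\beta^2)^2/(8\beta^2)<-\frac12$.

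*Case $q=0$.* If $\sqrt Q\le k/\beta$, the event implies $\sum y(\beta X_i)\ge-\beta-k^2/2$. Since $e^{y(v)/2}\le\sqrt{1+v}$ for $v\ge0$, we have $\Lambda(\beta,\frac12)\le-c\beta$ for $\beta\ge1$. Take $\beta$ large.

*Case $q=\infty$.* Let $L$ count the observations above a constant $M\ge1$. Then $\mathbb EL\le k^2/M$, so $\mathbb P(L\ge k^2/4)\le e^{-k^2}$ for large $M$. Also $A\le\sum\min(X_i,M)+\sqrt{LQ}$. If $L<k^2/4$ and $\sqrt Q\ge Bk$, the event therefore implies $\sum\min(X_i,M)\ge Bk^2/3$. Since $\mathbb Ee^{\min(X,M)}\le1+C_M\theta$, this has probability at most $e^{-k^2}$ for large $B$. ∎

## C Proof of Proposition 2.6

Choose $s$ so that $\mathbb E\rho(sZ)=\theta$. Then $s^2/\theta\to1$. Let
$$\ell=\theta^{-1}\,\mathbb E[\rho(X)\min(|X|,1)].$$
We have $\ell\to0$ because $\Pi\{0\}=1$. We have $\ell\ge c\sqrt\theta$ because values with $X^2\le\theta/2$ contribute at most half of $\mathbb E\rho(X)$.

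### C.1 Smoothing

Let $\tau=C_0\ell$, where $C_0$ is a large constant. We claim that
$$\mathbb E[X^2;\,0<X\le\tau]\ge c\theta.\tag9$$
Indeed, $\mathbb E[\rho(X);|X|>\tau]\le\theta/C_0$. So if the left side of (9) is below $\theta/4$, then $\mathbb EX_-^2\ge\theta/2$. By (6) and Cauchy–Schwarz, $\mathbb EX_+=\mathbb EX_-\ge c\sqrt\theta$. But $\mathbb E[X;X>\tau]\le\theta/(C_0\tau)\le C\sqrt\theta/C_0^2$. Hence $\mathbb E[X;0<X\le\tau]\ge c\sqrt\theta$, which implies (9). The same bound holds for $N$, and therefore for every $F_\gamma$.

**Lemma C.1.** *Draw $n-1$ observations from a law that dominates $\frac12F_\gamma$ on $(0,\tau]$. On an enlarged space there are a $\sigma$-field $\mathcal G$ that determines $Q'$ and an event $E\in\mathcal G$ such that:*

- *$\mathbb P(E^c)\le2e^{-ck^2/\ell^2}$;*
- *on $E$, we have $Q'\ge ck^2$, and the density $q$ of $A'$ given $\mathcal G$ satisfies $\|q^{(j)}\|_1\le C_jk^{-j}$ for each fixed $j$ and large $n$.*

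*Proof.* Let $f$ be the nonincreasing density of $F_\gamma$ on $(0,\infty)$. For each dyadic $a\le\tau$, we can give an observation the label $a$ with probability $af(a)/4$, in such a way that it is then uniform on $(a/2,a]$. Since $\int_a^{2a}x^2f\le4a^3f(a)$, (9) shows that the sum of the squared labels has mean at least $ck^2$.

Pair observations with equal labels. Unpaired labels contribute at most $2\tau^2$ to this sum. A pair has the form $a(V_1,V_2)$, with $(V_1,V_2)$ uniform on a fixed square. The density of $(V_1^2+V_2^2,\ V_1+V_2)$ is bounded below on some rectangle. So we can declare each pair *active* with a fixed positive probability, in such a way that this vector is then uniform on the rectangle.

Let $\mathcal G$ record the labels, which pairs are active, the observations outside active pairs, and the sum of squares in each active pair. Let $E$ be the event that the active pairs have $\sum a^2\ge ck^2$. Two Chernoff bounds give the estimate for $\mathbb P(E^c)$.

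Given $\mathcal G$, $A'$ is a constant plus independent uniform variables with widths proportional to the active labels. On $E$, split these into $j$ groups, each with variance at least $ck^2/j$. Each group sum has a log-concave density bounded by $C_j/k$, so its total variation is at most $2C_j/k$. Convolving the $j$ densities proves the claim. ∎

Let $\eta=(\ell/k)^{27}$. Let $\psi$ be smooth and nondecreasing, equal to $0$ below $-2\eta$ and $1$ above $-\eta$, with $|\psi^{(j)}|\le C_j\eta^{-j}$. Define $\tilde p$ and $\tilde H_\gamma$ by replacing $1_{\mathcal C}$ with $\psi(A-\sqrt{k^2Q+\eta^2})$. This function lies between $1_{\mathcal C}$ and $1\{W\ge-2\eta\}$.

Its $j$-th derivative in one coordinate is at most $C_j(k/\eta)^j$. Since $\alpha\ge e^{-Ck^2}$ and $\ell\to0$, the event $E^c$ contributes $o(\alpha)$ to every derivative below, even after multiplication by a power of $k$. We ignore it from now on.

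Under $N$ we have $Q\ge k^2/4$ except with probability $e^{-cn}=o(\alpha\eta)$. The density of $\Theta$ on $[k-4\eta/k,k]$ is at most $Ck\alpha$. Hence
$$\tilde p(N)\le\alpha(1+C\eta).\tag{10}$$

### C.2 The influence of one observation

Define
$$H_*(x)=\frac{\bar\Phi(\sqrt{\kappa^2+x^2}-x/\kappa)}{\bar\Phi(\kappa)}\ \text{ if }\kappa<\infty,\qquad H_*(x)=e^{y(x)}\ \text{ if }\kappa=\infty.$$
The first function is the one in Hall and Wang (2004). Put $v=x/\sqrt{1+x^2/\kappa^2}$ and $w=v/\kappa$. Then
$$\frac{H_*'(x)}{H_*'(0)}=(1-v)\exp\frac{y(v)-w^2/2}{1-w^2}\le(1-v)_+\,e^{y(v)}\le1-c\min(x^2,1),\tag{11}$$
where the first inequality uses $y\le\frac12$. In particular, $H_*''(0)=0$ and $H_*'''(0)<0$.

Let $\|\cdot\|_{C^3}$ be the largest supremum on $\mathbb R$ of a function and its first three derivatives.

**Lemma C.2.** *Uniformly over $H\in\{\tilde H_\gamma:0\le\gamma\le1\}\cup\{H_0\}$,*
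$$\|H-H(0)H_*\|_{C^3}=o(\alpha+H(0)).$$

*Proof.* We use the Landau–Kolmogorov inequality $\|f^{(i)}\|_\infty\le C_j\|f\|_\infty^{1-i/j}\|f^{(j)}\|_\infty^{i/j}$. The argument of $\psi$ is $W'+u(x)$, where
$$W'=A'-k\sqrt{Q'},\qquad u(x)=x+k\sqrt{Q'}-\sqrt{k^2(Q'+x^2)+\eta^2}.$$

*The functions $\tilde H_\gamma$ for $\kappa<\infty$.* Along any sequence of $\gamma$'s, $(A',Q')\to(\kappa Z,\kappa^2)$ in law. So $\tilde H_\gamma\to\bar\Phi(\kappa)H_*$ locally uniformly. The convergence is uniform on $\mathbb R$ because $\tilde H_\gamma(x)\le\mathbb P(A'\ge(k-1)|x|-1)$. Lemma C.1 bounds the fourth derivative, so the first three converge too.

*The functions $\tilde H_\gamma$ for $\kappa=\infty$.* Fix a small $\varepsilon>0$. By (2) and Lemma B.2, the part of $\tilde H_\gamma$ with $|\sqrt{Q'}/k-1|\ge\varepsilon$ is at most $e^{-(1/2+c_\varepsilon)k^2}$. By Lemma C.1, its $j$-th derivative is at most $C_jk^j$. Taking $j$ large shows that its $C^3$ norm is $o(\alpha)$.

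Divide the remaining values of $\sqrt{Q'}$ into at most $2\varepsilon k+1$ intervals of length at most one. For each interval, choose $\beta$ with $k/\beta$ in it, and change the sampling law to $J(\beta x)\,dF_\gamma/m_{F_\gamma}(\beta)$. Lemma 2.4 gives $m_{F_\gamma}\le1$, so Lemma C.1 applies to this law. By (4) and (1), the interval contributes
$$\mathbb E\big[\omega\,e^{\lambda\beta u(x)}\,V(u(x))\big].$$
Here the expectation is under the new law, $\omega$ is a function of $Q'$ with $0\le\omega\le Ck\alpha$, and
$$V(u)=\mathbb E\big[e^{-\lambda\beta(W'+u)}\psi(W'+u)\ \big|\ \mathcal G\big].$$
The function $e^{-\lambda\beta w}\psi(w)$ has bounded integral. So $|V^{(j)}|\le C\|q^{(j+1)}\|_1\le C_jk^{-j-1}$.

In this range $u(x)\le C-c|x|$, and the first three derivatives of $u$ are $O(1+|x|)$. Replacing $V(u(x))$ by $V(u(0))$ therefore costs at most $C\alpha/k$ per interval in $C^3$ norm. The total cost is $C\varepsilon\alpha+o(\alpha)$. Finally, $e^{\lambda\beta(u(x)-u(0))}$ is within $C\varepsilon+o(1)$ of $e^{y(x)}$ in $C^3$ norm. These constants do not depend on $\varepsilon$, so we may let $\varepsilon\to0$.

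*The function $H_0$.* Let $S$ be the tail function of $\Theta$ for $n-1$ Gaussian observations. Then $H_0(x)=\mathbb E\Psi(kx/\sqrt{Q'})$, where
$$\Psi(x)=S(k-v(x)/k),\qquad v(x)=x-k(\sqrt{k^2+x^2}-k)\le\min(1,\ C-c|x|).$$
The explicit density of $\Theta$ gives $|\partial_v^jS(k-v/k)|\le C\alpha e^{cv}$ for $v\le1$ and $0\le j\le4$. It also gives $\Psi/\alpha\to H_*$ pointwise. So this convergence is uniform, and the fourth derivative of $\Psi/\alpha$ is bounded. Since $Q'/k^2\to1$ in probability and $\mathbb E(k^2/Q')^2\le C$, both statements pass to $H_0/\alpha$. ∎

### C.3 The crossing argument

**Lemma C.3.** *If $\|H-H_*\|_{C^3}\to0$, then for large $n$,*
$$n\int H\,d\Delta\le-c\,\Gamma,\qquad\text{where }\ \Gamma=\max\big(\sqrt\theta\,\delta,\ \ell-C\theta^{1/4}\big).$$

*Proof.* Let $D(x)=\Delta((x,\infty))$, so that $\int H\,d\Delta=\int H'D\,dx$. The choice of $N$ gives $\int D=\int\rho'D=0$.

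The function $u(z)=sz-g(z)$ is concave, with $u(0)\ge0$ and $\mathbb Eu(Z)_+=s\delta/2$. Let $z_1\le0\le z_2$ be the endpoints, possibly infinite, of $\{u\ge0\}$. Then $D\le0$ on $(sz_1,sz_2)$, and $D\ge0$ outside its closure. Put
$$B=\theta^{-1/4},\qquad c_1=s\max(z_1,-B),\qquad c_2=s\min(z_2,B).$$
Both $c_1$ and $c_2$ tend to zero.

Choose $a,b$ so that $r=H'-a-b\rho'$ vanishes at $c_1$ and $c_2$. Then $a\to H_*'(0)$ and $b\to0$. By (11), $r''\le-c$ on a fixed neighborhood of zero, and $r\le-c$ outside it. So $r$ is bounded, is positive exactly on $(c_1,c_2)$, and satisfies $|r|\ge c\,\omega$, where
$$\omega(x)=\min(|x-c_1||x-c_2|,\ 1).$$
Thus $rD\le-c\,\omega|D|$, except possibly where $|x|>sB$ and $D<0$. It follows that
$$\int H\,d\Delta=\int rD\le-c\int\omega|D|+C\int_{|x|>sB}D_-.\tag{12}$$

*The last term.* We have $D_-(x)=\mathbb P(g(Z)\le x<sZ)$. The tangent at zero and (7) give $u(z)\le Cs\delta(1+|z|)$. (Inequality (7) does not need $\delta$ to be small.) With (6),
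$$\int_{|x|>sB}D_-\le\mathbb E[u(Z)_+;\,|Z|>cB]\le Cs\delta\,e^{-cB^2}=o(s^3\delta).$$

*First lower bound.* By the Paley–Zygmund inequality, $u(Z)\ge s\delta/4$ with probability at least $c$. This remains true, with a smaller $c$, if we also require $Z$ to be at least a small fixed distance from $c_1/s$ and $c_2/s$. By (6), $\delta\le C$. So on this event, $(g(Z),sZ)$ contains an interval of length $cs\delta$ on which $\omega\ge cs^2$. Hence $\int\omega|D|\ge cs^3\delta$.

*Second lower bound.* For $x\ge2sB$, we have $\omega\ge\frac12\min(x^2,1)$ and $|D|\ge\mathbb P(X>x)-\bar\Phi(x/s)$. Integrating gives
$$\int\omega|D|\ge c\,\mathbb E[\rho(X)\min(X,1);\,X>4sB]-Ce^{-cB^2}\ge c\theta(\ell-C\theta^{1/4}).$$
The last step uses (6) for the negative values.

Substitute these estimates in (12), and use $n\theta\ge1$. ∎

### C.4 Conclusion

Suppose first that $\delta\le n^{-6}$. Since $\int H_0\,dN=\alpha$, Lemma C.2 gives $H_0/\alpha\to H_*$ in $C^3$ norm. Lemma C.3 and Lemma A.1(c), which is invariant under scaling, give
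$$p(F)\le\alpha-c\alpha\delta/\sqrt n+o(\alpha\delta/n)<\alpha,$$
a contradiction.

Now suppose that $\delta>n^{-6}=(\theta/k^2)^6$. Either $\ell\ge2C\theta^{1/4}$, so that $\Gamma\ge\ell/2$, or else $\theta\ge c\ell^4$, so that $\Gamma\ge c(\ell/k)^{26}$. In both cases $\eta=o(\Gamma)$.

Whenever $\tilde p(F_\gamma)=\int\tilde H_\gamma\,dF_\gamma$ is at least $\alpha$, Lemma C.2 gives $\tilde H_\gamma(0)\ge\alpha/2$. Lemma C.3 then gives
$$\tfrac d{d\gamma}\,\tilde p(F_\gamma)\le-c\alpha\Gamma.$$
Start from $\tilde p(F_1)\ge p(F)>\alpha$ and decrease $\gamma$ to zero. We obtain $\tilde p(N)\ge\alpha(1+c\Gamma)$, which contradicts (10). ∎

## D Proof of Proposition 2.7

Now $k^2\ge cn$ and $1+c\le\lambda<n$. Initially, scale $F$ so that $\mathbb E|X|=1$.

**Step 1: Only polynomially many scales matter.** Let $G$ have a bounded first absolute moment and a bounded density on $(0,\infty)$. This holds for $F$ by Lemma 2.2(a). By Cauchy–Schwarz, a point of $\mathcal C$ has at least $k^2/4\ge cn$ coordinates in $[k\sqrt Q/(2n),\sqrt Q]$. So the part of $\mathcal C$ where $k/\sqrt Q\notin[n^{-K},n^K]$ has probability at most $2^n(Cn^{1-K})^{cn}$. For a large constant $K$, this is at most $n^{-n}$, which is less than $\alpha/n^3$ by (1).

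Divide the rest of $\mathcal C$ into $O(n\log n)$ cells $\mathcal C_\beta$ on which $|\beta\sqrt Q/k-1|\le1/n$. By (4) and (1),
$$\prod J(\beta x_i)\ge\tfrac12\lambda^{n/2}\ \text{ on }\mathcal C_\beta,\qquad G^n(\mathcal C_\beta)\le2\lambda^{-n/2}m_G(\beta)^n\le Ck\alpha\,m_G(\beta)^n.\tag{13}$$
Since $p(F)>\alpha$, some $\beta$ satisfies
$$m_F(\beta)\ge1-C(\log n)/n.\tag{14}$$

**Step 2: $g$ is almost linear.** We show that (14) implies $\mathbb E|\beta g(Z)-\sqrt\theta Z|\to0$. First, $m_F(\beta)\le J(0)+C/\beta$ and $J(0)\le1-c$, so $\beta$ is bounded.

Suppose $\lambda$ has a finite limit. A subsequence of $\beta g$ converges locally uniformly to a convex nondecreasing function. Its mean is at most zero, by Lemma 2.2(b) and Fatou's lemma. Lemma 2.4 identifies it as $\sqrt{\theta_\infty}\,z$. The negative parts are dominated and the means are zero, so the convergence holds in $L^1$.

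Suppose $\lambda\to\infty$. The function $\phi(1)J$ is the density of $\mathcal N(1,1/\lambda)$. So (14) gives points $x\to1$ at which the density $f$ of $\beta X$ is at least $\phi(1)-o(1)$. Writing $x=\beta g(z)$, convexity gives
$$xf(x)\le(z-z_0)\phi(z)\le z\phi(z)\le\phi(1).$$
Hence $z\to1$, $z_0\to0$, and $\beta g'(z)$ is bounded. It follows that $\beta|g(0)|\le z_0\beta g'(z)\to0$. The $L^1$ distance from $g$ to its tangent at zero is exactly $|g(0)|$. So $\beta g$ is within $o(1)$ of a linear function, whose slope tends to one because $\beta g(z)\to1$.

Rescale $F$ by a factor bounded above and below, so that $g(z)=z+h(z)$ with $h(1)=h(-1)$. Take $s=1$. Then $\delta\to0$.

**Step 3: The first variation is negative.** We claim that for any sequence with $\beta-\sqrt\theta\to0$,
$$\int J(\beta x)\,d\Delta(x)\le-c\delta.\tag{15}$$
By (7), we may assume that $h/\delta$ converges locally uniformly to a convex function $h_0$. Then $h_0(1)=h_0(-1)$. Dominated convergence gives $\mathbb Eh_0(Z)_-=\frac12$, and Fatou's lemma gives $\mathbb Eh_0(Z)\le0$.

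Outside a fixed interval, $J(\beta x)\le e^{-cx^2}$ uniformly in $\lambda$. So Lemma A.1(b) controls the tails of the integral in (15). On bounded sets, with $x=g(z)$,
$$f(x)/\phi(x)-1=z\,h(z)-h'(z)+O(\delta^2).$$
The measure $J(\beta x)\,dN$ is a multiple of a Gaussian, and it converges to $\pi=\mathcal N(\sqrt{\theta_\infty},1-\theta_\infty)$. By the convergence of derivatives of convex functions,
$$\limsup\ \delta^{-1}\!\int J(\beta x)\,d\Delta\ \le\ L:=\int\big(z\,h_0(z)-h_0'(z-)\big)\,d\pi(z).$$
We check that $L<0$.

- If $h_0$ is affine, it equals $-\frac12$, so $L=-\sqrt{\theta_\infty}/2$.
- If $h_0$ is not affine and $\theta_\infty=1$, then $L=h_0(1)-h_0'(1-)\le h_0(0)<\mathbb Eh_0(Z)\le0$.
- If $h_0$ is not affine and $\theta_\infty<1$, let $w=d\pi/dN$. Integration by parts gives $L=\mathbb E[w'(Z)h_0(Z)]$. The function $w'-\sqrt{\theta_\infty}$ is orthogonal to $1$ and $z$ in $L^2(N)$, and its signs are $-,+,-$. Subtracting from $h_0$ its chord through the two zeros gives $L<\sqrt{\theta_\infty}\,\mathbb Eh_0(Z)\le0$.

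This proves (15). Since $m_N\le1$, (14) and (15) give $\delta\le C(\log n)/n$.

**Step 4: The law of one observation given failure.** If $\delta>n^{-6}$, let $\gamma\in(0,1]$ maximize $p(F_\gamma)$. Otherwise let $\gamma=0$. Write $G=F_\gamma$, $H=H_\gamma$ and $p=p(G)\ge\alpha$. The following entropy argument is due to Csiszár (1984).

Discard the extreme scales of Step 1 and the cells of probability below $p/n^3$. Their total probability is $o(p/n)$. Let $G_\beta=J(\beta x)\,dG/m_G(\beta)$. By (13), the law of the sample given a remaining cell has density at most $n^4m_G(\beta)^n\le n^4$ with respect to $G_\beta^n$. This has two consequences.

First, $m_G(\beta)\to1$. Since $|m_G-m_N|\le C\sqrt\lambda\,\|\Delta\|_{TV}\to0$, (5) gives $\beta-\sqrt\theta\to0$.

Second, this conditional law is exchangeable, so each marginal has relative entropy at most $4(\log n)/n$ with respect to $G_\beta$.

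The law of $X_1$ given $\mathcal C$ is $H\,dG/p$. Pinsker's inequality therefore gives
$$\int|H/p-\bar J|\,dG\le n^{-1/3},\tag{16}$$
where $\bar J$ is a convex combination of functions $J(\beta x)/m_G(\beta)$ with $\beta-\sqrt\theta=o(1)$.

Let $R^2=(\log n)/10$. On $[-R,R]$, Lemma A.1(a) gives $|d\Delta/dG|\le\delta n^{1/10}$. With (15), (16) and the decay of $\bar J$, we get
$$\int_{[-R,R]}H\,d\Delta\le-c\,p\,\delta.\tag{17}$$

**Step 5: The tails.** We claim that $H(x)\le n^{-c}p$ for $|x|\ge R$. Each of $[-R,-R+1]$ and $[R-1,R]$ has $G$-mass at least $n^{-1/10}$, and $\bar J\le n^{-c}$ on both. By (16), the $G$-average of $H$ over each interval is at most $n^{-c}p$.

On $(-\infty,0]$ the function $H$ is nondecreasing, which proves the claim on the left. On the right, $x-k\sqrt{Q'+x^2}$ is nonincreasing for $x\ge R-1$ provided that $Q'\le(k^2-1)(R-1)^2$. So this part of $H$ also satisfies the claim. For larger $Q'$, use (2) and repeat Step 1 with $n-1$ and $k^2-1$ in place of $n$ and $k^2$. The cells involved have $\beta\to0$, where $m_G(\beta)\le1-c$ by (5). Their total probability is at most $e^{-cn}\alpha$. This proves the claim.

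If $\delta>n^{-6}$, Lemma A.1(b) bounds the tail contribution to $\int H\,d\Delta$ by $Cn^{-c}p\,\delta\log^{3/2}n=o(p\delta)$. By (17) and (3), the derivative of $p(F_\gamma)$ is negative at a maximizer $\gamma\in(0,1]$. This is impossible.

If $\delta\le n^{-6}$, then $H=H_0$ is log-concave by Prékopa's theorem. By (16), $H_0\ge\alpha/2$ at some point of a fixed interval. Since $H_0(\pm R)\le n^{-c}\alpha$, log-concavity gives
$$H_0(x)\le n^{-c}\alpha\,2^{-(|x|-R)/(2R)}\qquad\text{for }|x|\ge R.$$
By Lemma A.1(b), the tails contribute $O(n^{-c}R^3\alpha\delta)=o(\alpha\delta)$. Now (17) and Lemma A.1(c) give $p(F)\le\alpha-cn\alpha\delta<\alpha$, a contradiction. ∎
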